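\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}

\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ow}{\overline{w}}

\begin{document}

\title{Wiretapped Oblivious Transfer over Erasure Channels:\\ Capacity Results for Malicious Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $k$-of-$N$ string oblivious transfer (OT) from Alice to Bob over a memoryless erasure channel, with free public discussion and a passive eavesdropper Eve. In two settings we determine the capacity when either user may be malicious, and show that it equals the capacity for honest-but-curious users. In the first setting, Eve's channel is any discrete memoryless channel that is independent of Bob's erasures. Here we treat both $2$-privacy, where Eve may collude with a user, and $1$-privacy, where she may not. In the second setting, Eve has a correlated erasure channel that erases at least as often when Bob's symbol is erased as when it is received. Here we treat $1$-privacy. For $1$-of-$2$ OT over independent binary erasure channels, with erasure probabilities $\epsilon_1$ for Bob and $\epsilon_2$ for Eve, the $2$-private capacity with malicious users is $\epsilon_2\min\{\epsilon_1,1-\epsilon_1\}$. This settles the case $\epsilon_1>1/2$, which Mishra, Dey, Prabhakaran and Diggavi left open. The protocol uses six public messages and has simulation-based security with exponentially small error.
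\end{abstract}

\section{Introduction}

Oblivious transfer (OT) suffices for all secure two-party computation \cite{Kilian}, and a noisy channel can provide it with unconditional security \cite{CK}. In $k$-of-$N$ string OT, Alice holds $N$ strings and Bob selects $k$ of them. Bob should learn only the selected strings, and Alice should not learn the selection. The OT capacity of a channel is the largest achievable string length per channel use \cite{NW}. For honest-but-curious users, Ahlswede and Csisz\'ar \cite{AC} showed that the $1$-of-$2$ capacity of the binary erasure channel BEC($\epsilon$) is $\min\{\epsilon,1-\epsilon\}$. Protocols based on interactive hashing attain this rate against malicious users as well \cite{CS,Pinto,DN}.

Mishra, Dey, Prabhakaran and Diggavi \cite{MDPD} added an eavesdropper Eve, who hears the public discussion and has her own noisy copy of Alice's transmissions. They distinguished $2$-privacy, in which Eve may collude with one user, from $1$-privacy, in which she may not. Their main theorem concerns honest-but-curious users, a BEC($\epsilon_1$) to Bob and an independent BEC($\epsilon_2$) to Eve. It gives the $1$-of-$2$ capacities
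\begin{equation}\label{eq:old}
C_{2P}=\epsilon_2\min\{\epsilon_1,1-\epsilon_1\},\qquad
C_{1P}=\min\{\epsilon_1,\ \epsilon_2/2,\ \epsilon_2(1-\epsilon_1)\}.
\end{equation}
Against malicious users they achieved $C_{2P}$ for $\epsilon_1\le1/2$, but only $\epsilon_1C_{2P}$ for $\epsilon_1>1/2$. Removing this loss is the first open problem in \cite{MDPD}. That paper also leaves open the malicious model for a physically degraded eavesdropper. For $1$-privacy with independent erasures, it remarks without proof that the two-party malicious protocols can be adapted.

The subsequent capacity results known to us assume honest-but-curious users. Pei, Kang and Liu \cite{PKL} found the $1$-private $1$-of-$2$ capacity when the two erasure patterns are nonnegatively correlated, which includes the degraded case. Shekofteh and Chou \cite{SC} found the $k$-of-$N$ capacity of the BEC without an eavesdropper. Aghaee, Deppe and Boche \cite{ADB} studied OT to two receivers. A malicious Bob who colludes with Eve also resembles the receiver of an elastic channel, for which \cite{KMS,CDLR} give feasibility results.

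\subsection{Contributions and organization of the paper}

We prove one capacity formula (Theorem~\ref{thm:main}), which has the following consequences.
\begin{itemize}
\item Both capacities in \eqref{eq:old} hold for malicious users in every regime of $\epsilon_1,\epsilon_2$. For $\epsilon_1>1/2$, this multiplies the $2$-private rate of \cite{MDPD} by $1/\epsilon_1$ and meets the converse.
\item Eve's BEC may be replaced by any discrete memoryless channel independent of Bob's erasures, and $1$-of-$2$ OT by $k$-of-$N$ OT. We obtain both capacities, for both kinds of users (Corollary~\ref{cor:indep}).
\item For nonnegatively correlated erasures, the $1$-private capacity of \cite{PKL} holds for malicious users and extends to $k$-of-$N$ OT (Corollary~\ref{cor:corr}). This covers the degraded channel of \cite{MDPD} and the BEC capacity of \cite{SC}.
\end{itemize}

The new ingredient is a way of selecting the positions from which Alice extracts her keys. It forces the positions that protect the unselected strings to be a random sample from \emph{outside} the set that Bob claims to know, without revealing that set to Alice.

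Several other ingredients are borrowed. Hashing received and erased positions into keys follows \cite{AC,MDPD}. Overlapping key sets and a secret reordering of the strings come from \cite{PKL}. Making a party commit and later prove consistency is the method of \cite{GMW}. Our consistency proof splits a challenge as in \cite{CDS}, and uses commitments whose binding depends on the statement being proved, in the spirit of \cite{IOS}. Binding a party to a short list appears in \cite{CDN}, and commitments by the receiver of a channel appear in \cite{CDLR}. The converse extends the arguments of \cite{AC,MDPD}.

Section~\ref{sec:model} states the problem and the results, and Section~\ref{sec:proof} contains the protocol and the converse. Sections~\ref{sec:summary} and~\ref{sec:open} give a summary and open problems. The appendices contain the supporting lemmas and the security proofs.

\section{Problem Statement and Results}\label{sec:model}

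\subsection{Notation}

Tuples are written in bold, $[a]=\{1,\dots,a\}$, and $\boldsymbol{x}|_A$ is the restriction of $\boldsymbol{x}$ to the positions in $A$. Logarithms are binary, and $H_b$ is the binary entropy function. We write $V\approx_\xi V'$ if the laws of $V$ and $V'$ are within total variation distance $\xi$.

Integers $1\le k<N$ are fixed, and $\cU$ is the set of $k$-subsets of $[N]$. For $u\in\cU$ and $\bK=(\bK_1,\dots,\bK_N)$, put $\overline u=[N]\setminus u$ and $\bK_u=(\bK_j)_{j\in u}$.

\subsection{The Wiretapped Erasure Channel}

The channel is memoryless and has finite alphabets. Alice sends $X\in\mathcal X$. An erasure indicator $S$, independent of the input, equals $1$ with probability $\epsilon\in(0,1)$. Bob receives $Y=X$ if $S=0$, and $Y=\bot$ if $S=1$. Two more outputs are drawn according to $p_{ZT|XS}$. Eve observes $Z$. The output $T$ is side information available to a corrupt user, and the protocol itself never uses it. Thus $T=Z$ models $2$-privacy, and a constant $T$ models $1$-privacy.

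We make two assumptions.
\begin{itemize}
\item[(A1)] $p_{T|XS}(t|x,s)$ does not depend on $s$.
\item[(A2)] For every $p_X$, we have $I(X;S|Z)=0$ and $H(X|Z,S=1)\ge H(X|Z,S=0)$.
\end{itemize}
Put $h=H(X|T)$ and $h_s=H(X|Z,S=s)$. The assumptions give
\begin{equation}\label{eq:eval}
\begin{aligned}
I(X;Y|Z)&=(1-\epsilon)h_0, & H(X|Z)&=(1-\epsilon)h_0+\epsilon h_1,\\
I(X;Y|T)&=(1-\epsilon)h, & H(X|Y,T)&=\epsilon h.
\end{aligned}
\end{equation}

\begin{definition}
In an \emph{$(m,n)$-protocol}, Alice has $m$-bit strings $\bK_1,\dots,\bK_N$ and Bob has $U\in\cU$. They have independent private randomness $\omega_A$ and $\omega_B$. Alice uses the channel $n$ times. Before, between and after these uses, the users exchange finitely many noiseless public messages, whose transcript is $\bL$. Each transmission is a function of its sender's input, randomness and past observations. Bob outputs an estimate $\hat\bK$ of $\bK_U$, computed from $(U,\omega_B,\bY,\bL)$. The rate is $m/n$.
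\end{definition}

\subsection{Honest-but-Curious Model}

Let the inputs be independent and uniform, and define the views
\[
V_A=(\bK,\omega_A,\bX,\bT,\bL),\qquad V_B=(U,\omega_B,\bY,\bT,\bL),\qquad V_E=(\bZ,\bL).
\]

\begin{definition}\label{def:hbc}
A rate $R$ is \emph{achievable for honest-but-curious users} if some sequence of $(m,n)$-protocols with $m/n\to R$ satisfies
\begin{align}
P[\hat\bK\ne\bK_U]&\to0,\label{eq:h1}\\
I(\bK_{\overline U};V_B)&\to0,\label{eq:h2}\\
I(U;V_A)&\to0,\label{eq:h3}\\
I(\bK,U;V_E)&\to0.\label{eq:h4}
\end{align}
The supremum of these rates is $C_{\rm hbc}$.
\end{definition}

\subsection{Malicious Model}

A malicious user is computationally unbounded, observes $\bT$, and may choose each of his or her transmissions arbitrarily. Aborts are announced publicly.

\begin{definition}\label{def:mal}
A protocol is \emph{$\xi$-secure} if the following conditions hold.
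\begin{itemize}
\item[(S1)] If both users are honest, then for every value of the inputs, $P[\hat\bK\ne\bK_U]\le\xi$ and $V_E\approx_\xi\tilde V_E$. Here the law of $\tilde V_E$ does not depend on the inputs.
\item[(S2)] For every strategy of Alice, with final view $V$, there is a random pair $(\tilde V,\tilde\bK)$ such that $(V,\hat\bK)\approx_\xi(\tilde V,\tilde\bK_u)$ for every input $u$ of an honest Bob. Here $\tilde\bK$ is either an $N$-tuple of strings or ``abort'', in which case $\tilde\bK_u$ is ``abort''.
\item[(S3)] For every strategy of Bob, with final view $V$, there are a random pair $(\tilde U,\Sigma)$ with $\tilde U\in\cU$, and a function $f$, such that $V\approx_\xi f(\Sigma,\bK_{\tilde U})$ for every input $\bK$ of an honest Alice. Neither the pair nor $f$ depends on $\bK$.
\end{itemize}
A rate $R$ is \emph{achievable for malicious users} if there are $\xi_n$-secure $(m,n)$-protocols with $m/n\to R$ and $\xi_n\to0$. The supremum of these rates is $C_{\rm mal}$.
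\end{definition}

Conditions (S2) and (S3) say that every attack can be simulated with one call to an ideal OT. They differ in two respects from the conditions in \cite[Definition~4]{MDPD}. First, (S2) also prevents Alice from making Bob's success depend on his choice. Second, the choice $\tilde U$ in (S3) is random, as it must be for a Bob who selects his input by tossing a coin. As in \cite{MDPD}, secrecy from Eve alone is required only when both users are honest.

\begin{theorem}[OT capacity with malicious users]\label{thm:main}
Under (A1) and (A2), $C_{\rm mal}=C_{\rm hbc}=C$, where
\begin{equation}\label{eq:C}
C=\max_{p_X}\min\left\{\frac{I(X;Y|Z)}{k},\ \frac{H(X|Z)}{N},\ \frac{I(X;Y|T)}{k},\ \frac{H(X|Y,T)}{N-k}\right\}.
\end{equation}
Every rate $0<R<C$ is achieved by $2^{-\Omega(n)}$-secure protocols with six public messages.
\end{theorem}

Section~\ref{sec:proof} proves the theorem. If Eve's channel does not depend on $S$, then (A2) holds, and (A1) holds both for $T=Z$ and for constant $T$. Now use \eqref{eq:eval}, and note that $1/N$ is a weighted average of $(1-\epsilon)/k$ and $\epsilon/(N-k)$. This gives the following.

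\begin{corollary}[Arbitrary independent eavesdropper]\label{cor:indep}
Let Eve's channel be any discrete memoryless channel independent of Bob's erasures. For malicious as well as honest-but-curious users,
\begin{align*}
C_{2P}&=\min\left\{\frac{1-\epsilon}{k},\frac{\epsilon}{N-k}\right\}\max_{p_X}H(X|Z),\\
C_{1P}&=\max_{p_X}\min\left\{\frac{(1-\epsilon)H(X|Z)}{k},\ \frac{H(X|Z)}{N},\ \frac{\epsilon H(X)}{N-k}\right\}.
\end{align*}
\end{corollary}

For $k=1$, $N=2$, $\epsilon=\epsilon_1$ and a BEC($\epsilon_2$) to Eve, these are the expressions in \eqref{eq:old}. For example, at $\epsilon_1=2/3$ and $\epsilon_2=1/2$, the malicious $2$-private rate of \cite{MDPD} is $1/9$, while the capacity is $1/6$.

Next suppose that Eve's symbol is erased with probability $\alpha_s$ when $S=s$, and equals $X$ otherwise. Then $I(X;S|Z)=0$ and $h_s=\alpha_sH(X)$, so (A2) holds if $\alpha_1\ge\alpha_0$.

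\begin{corollary}[Correlated erasures]\label{cor:corr}
Let the input be binary and $\alpha_1\ge\alpha_0$. For malicious as well as honest-but-curious users,
\[
C_{1P}=\min\left\{\frac{(1-\epsilon)\alpha_0}{k},\ \frac{(1-\epsilon)\alpha_0+\epsilon\alpha_1}{N},\ \frac{\epsilon}{N-k}\right\}.
\]
\end{corollary}

The degraded channel is the case $\alpha_1=1$. For honest-but-curious users, the case $N=2$ is due to \cite{PKL}. The case $\alpha_0=\alpha_1=1$ is due to \cite{SC}, where rate is measured as $km/n$.

\section{Oblivious transfer over a wiretapped erasure channel: Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The theorem follows from three lemmas. Lemma~\ref{lem:ach} gives achievability, Lemma~\ref{lem:conv} gives the converse, and the next lemma links the two models. We say that the \emph{weak conditions} hold if \eqref{eq:h1} and \eqref{eq:h3} hold and the left sides of \eqref{eq:h2} and \eqref{eq:h4} are $o(n)$.

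\begin{lemma}\label{lem:link}
Consider $\xi_n$-secure $(m,n)$-protocols with $1\le m=O(n)$. If $\xi_n\to0$, the weak conditions hold. If $\xi_n=2^{-\Omega(n)}$, then \eqref{eq:h1}--\eqref{eq:h4} hold.
\end{lemma}

The proof is in Appendix~\ref{app:link}.

\subsection{Achievability}

\subsubsection{The idea}

Take $1$-of-$2$ OT with $2$-privacy and $\epsilon>1/2$. An honest Bob names a good set of about $(1-\epsilon)n$ received positions and an equally large bad set of erased positions. Alice hashes each set into a key. A cheating Bob can fill the bad set with symbols supplied by Eve, so he cannot be allowed to choose it. In \cite{MDPD}, interactive hashing makes the bad set a random subset of \emph{all} positions. Its entropy for the coalition is then only $\epsilon h$ per position, which causes the loss of a factor $\epsilon$.

Suppose instead that Bob fixes the good set first, and that Alice tests whether he knows it. The coalition lacks about $\epsilon hn$ bits in total. If the test is passed, almost all of this entropy lies in the roughly $\epsilon n$ positions outside the good set. This is true however Bob chose the set. A random subset of the \emph{complement} therefore has entropy about $h$ per position, exactly as for an honest Bob.

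To sample from a complement that Alice must not know, Bob commits to a permutation $\pi$ that describes the good set. Alice sends a random permutation $\sigma_u$ for each possible choice $u$. Bob announces $\tau=\pi\sigma_u^{-1}$ for one $u$, and proves that he has done so without revealing $u$. It is enough to bind Bob to a bounded list of values of $\pi$, because the sampling bound survives a union bound over that list. Such a commitment can be made with an arbitrarily small fraction of the channel uses.

\subsubsection{Parameters}

Fix $0<R<C$ and a maximizer $p_X$ in \eqref{eq:C}. Then $h,h_0>0$. Put
\[
m=\lfloor Rn\rfloor,\qquad \beta=\min\left\{\frac{1-\epsilon}{k},\frac{\epsilon}{N-k}\right\},\qquad \gamma=1-\epsilon-k\beta\ge0.
\]
By \eqref{eq:eval}, $C\le\beta h$. Give position $i$ the \emph{weight} $w_i=S_i\,H(X|T=t)|_{t=T_i}$, and call the position \emph{hard} if $w_i>0$. Let $2\nu>0$ be the probability that a position is hard.

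Let $\delta>0$ be a small constant. Constants hidden in $O(\delta)$ depend only on the channel, $p_X$, $k$ and $N$. Constants hidden in $\Omega(n)$ may also depend on $\delta$ and $R$, but never on the inputs or on a cheating strategy. Throughout, $n$ is sufficiently large.

\emph{Layout.} Let $M=\lceil\delta^{-2}\rceil$. Fix disjoint subsets $J,Q,D_0,D_1,\dots,D_N$ of $[M]$ with
\[
|J|=|D_0|=\lfloor\delta(1-\epsilon)M\rfloor,\qquad |Q|=\lfloor(1-3\delta)\gamma M\rfloor,\qquad |D_j|=\lfloor(1-3\delta)\beta M\rfloor\quad(j\in[N]).
\]
The set $J$ is used for Alice's test and $D_0$ for a short key. The key with index $j\in[N]$ comes from $Q\cup D_j$. For $u\in\cU$, let
\[
G_u=J\cup D_0\cup Q\cup\bigcup_{j\in u}D_j.
\]
These sets have a common size $g$, where
\begin{equation}\label{eq:g}
1-\epsilon-O(\delta)\le g/M\le(1-\delta)(1-\epsilon).
\end{equation}
The layout fits in $[M]$ because $(N-k)\beta\le\epsilon$. Put $G=[g]$ and $\overline G=[M]\setminus G$.

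\emph{Blocks.} Let $\ell$ be a large constant. Divide the positions into a main block $\cA$ of size $n_0=qM\ell$ and, for each $u\in\cU$, a block $\cA_u$ of size $b=\lfloor\delta n_0\rfloor$. Take the integer $q$ as large as possible, and ignore the leftover positions. Then $q=\Omega(n)$ and $n=(1+O(\delta))n_0$.

Let $\mathcal G$ be the group of $q$-tuples of permutations of $[M]$, composed coordinatewise. The main block will be labelled by $[q]\times[M]\times[\ell]$. For $\pi=(\pi^1,\dots,\pi^q)\in\mathcal G$ and $D\subseteq[M]$, define the set of labels
\[
\pi[D]=\{(r,\pi^r(a),l): r\in[q],\ a\in D,\ l\in[\ell]\}.
\]

\emph{Commitment sets.} Let $\lambda=(1-\epsilon)/2$, $b_1=\lfloor\lambda b\rfloor$ and $b_2=\lfloor\lambda b_1\rfloor$. Fix public families $(B_\pi)_{\pi\in\mathcal G}$ of $b_1$-subsets of $[b]$ and $(B'_e)_{e\in\{0,1\}^q}$ of $b_2$-subsets of $[b_1]$. We require the following, for a constant $d$.
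\begin{itemize}
\item[(B1)] If $\mathcal H\subseteq[b]$ and $|\mathcal H|\ge\nu b$, then $|B_\pi\cap\mathcal H|<\nu b_1/2$ for at most $d$ values of $\pi$.
\item[(B2)] If $\mathcal H\subseteq[b_1]$ and $|\mathcal H|\ge\nu b_1/2$, then $|B'_e\cap\mathcal H|<\nu b_2/4$ for at most $d$ values of $e$.
\end{itemize}
The ratios $\log|\mathcal G|/b=q\log(M!)/b$ and $q/b_1$ become as small as we wish when $\ell$ is large. Hence Lemma~\ref{lem:sampler} in Appendix~\ref{app:tools} provides both families for a suitable constant $\ell$.

\emph{Placements.} Consider a set of labels, an equally large set of positions, and a subset $B$ of the labels. A \emph{placement of $B$} is a bijection from the labels to the positions, drawn uniformly among those that map $B$ into positions that Bob received. If no such bijection exists, the placement \emph{fails} and a uniform bijection is used. Bob then continues, substituting a fixed symbol for any erased symbol that he needs.

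\subsubsection{The protocol}

\begin{protocol}\label{prot}
Hash functions are drawn independently from universal$_2$ families (Appendix~\ref{app:tools}).
\begin{enumerate}
\item Alice sends $n$ i.i.d.\ symbols $\bX$ with law $p_X$ over the channel.

\item Bob draws $U'\in\cU$ and $\pi\in\mathcal G$ uniformly. He draws a placement $\phi:[q]\times[M]\times[\ell]\to\cA$ of $\pi[G]$ and a placement $\phi_{U'}:[b]\to\cA_{U'}$ of $B_\pi$. For $u\ne U'$, he draws a uniform bijection $\phi_u:[b]\to\cA_u$. He sends $\phi$ and $(\phi_u)_{u\in\cU}$.

\item Alice sends $\sigma_u\in\mathcal G$ for each $u\in\cU$. All coordinates are independent, and each coordinate of $\sigma_u$ is uniform among the permutations that map $G$ onto $G_u$.

\item Bob computes $\tau=\pi\sigma_{U'}^{-1}$. Define
\[
\pi_u=\tau\sigma_u,\qquad \cA'_u=\phi_u(B_{\pi_u}),\qquad L_0=\phi(\tau[D_0]),\qquad L_j=\phi(\tau[Q\cup D_j])\quad(j\in[N]).
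\]
For $u\ne U'$, Bob draws a uniform $e_u\in\{0,1\}^q$ and a placement $\psi_u:[b_1]\to\cA'_u$ of $B'_{e_u}$. He draws a uniform bijection $\psi_{U'}:[b_1]\to\cA'_{U'}$. He sends $\tau$ and $(\psi_u)_{u\in\cU}$.

\item Alice sends a uniform $e\in\{0,1\}^q$.

\item Bob chooses $e_{U'}$ so that $\bigoplus_ue_u=e$. Define
\[
\mathcal O=\phi(\tau[J])\cup\bigcup_{u\in\cU}\psi_u(B'_{e_u}).
\]
Bob draws a permutation $\rho$ of $[N]$, uniformly subject to $\rho(U')=U$, and encodes it in $m_0=\lceil\log N!\rceil$ bits. He draws a hash function $F_0$ with $m_0$ output bits, and sends
\[
(e_u)_{u\in\cU},\qquad \bY|_{\mathcal O},\qquad F_0,\qquad \rho\oplus F_0(\bY|_{L_0}).
\]

\item Alice aborts unless $\bigoplus_ue_u=e$ and the reported symbols equal $\bX|_{\mathcal O}$. Otherwise she decrypts $\rho$ using $F_0(\bX|_{L_0})$. For each $j\in[N]$, she draws a hash function $F_j$ with $m$ output bits and sends
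\[
F_j,\qquad \bC_j=\bK_{\rho(j)}\oplus F_j(\bX|_{L_j}).
\]

\item If Alice aborted, Bob outputs ``abort''. Otherwise, for each $j\in U'$, he outputs $\bC_j\oplus F_j(\bY|_{L_j})$ as the string with index $\rho(j)$.
\end{enumerate}
A missing or ill-formed message in Steps 2--6 is replaced by a well-formed one, according to a fixed public rule. In particular, each coordinate of $\sigma_u$ always maps $G$ onto $G_u$. An invalid encoding of $\rho$ is read as the identity. A missing or ill-formed message in Step 7 counts as an abort.
\end{protocol}

\begin{lemma}\label{lem:ach}
For every $0<R<C$ and every sufficiently small $\delta>0$, Protocol~\ref{prot} is $2^{-\Omega(n)}$-secure.
\end{lemma}

Appendix~\ref{app:ach} gives the full proof, which runs as follows. An honest Bob has $\pi_{U'}=\pi$. He therefore knows all of $\cA'_{U'}$ and can answer any challenge $e$. To Alice, every placement is a uniform bijection, so she learns nothing about his choice. A cheating Bob is bound by (B1) to a short list for each $u$. If no $\pi_u$ is on its list, (B2) leaves him only a bounded number of challenges that he can answer. If some $\pi_u$ is on its list, the sampling argument above applies.

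\subsection{Converse}

\begin{lemma}\label{lem:conv}
If a sequence of $(m,n)$-protocols with $m/n\to R$ satisfies the weak conditions, then $R\le C$.
\end{lemma}

\begin{proof}
Let $B=(U,\omega_B,\bY)$. The joint law of an execution is a product of three factors: a function of $(\bK,\omega_A,\bX,\bL)$, a function of $(B,\bL)$, and the channel transition probabilities. Hence $\bK-(\bX,\bL)-B$ is a Markov chain.

By \eqref{eq:h3} and Pinsker's inequality, the law of $V_A$ given $U=u$ is within $o(1)$ of its unconditional law. Lemma~\ref{lem:cont} in Appendix~\ref{app:tools} then gives, for every function $V'$ of $V_A$ and all $j$ and $u$,
\begin{equation}\label{eq:swap}
H(\bK_j|V')=H(\bK_j|V',U=u)+o(n).
\end{equation}
For $j\in u$, the Markov chain and Fano's inequality give
\[
H(\bK_j|\bX,\bL,U=u)=H(\bK_j|\bX,\bL,B,U=u)=o(n).
\]
Applying \eqref{eq:swap} and summing over $j$, we obtain
\begin{equation}\label{eq:det}
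H(\bK|\bX,\bL)=o(n).
\end{equation}
The two secrecy conditions and \eqref{eq:det} now yield
\begin{align}
Nm&\le H(\bK|\bZ,\bL)+o(n)\le H(\bX|\bZ)+o(n)\le\sum_iH(X_i|Z_i)+o(n),\label{eq:c1}\\
(N-k)m&\le H(\bK_{\overline U}|V_B)+o(n)\le H(\bX|\bY,\bT)+o(n)\le\sum_iH(X_i|Y_i,T_i)+o(n).\label{eq:c2}
\end{align}

Next we show that the strings are jointly secret from $(\bT,\bL)$. The need for joint secrecy when $k>N-k$ was pointed out in \cite{SC}, for constant $T$. For every $u$,
\[
H(\bK_{\overline u}|\bK_u,\bT,\bL,U=u)\ge H(\bK_{\overline u}|V_B,U=u)-H(\bK_u|V_B,U=u)\ge(N-k)m-o(n).
\]
For $j\notin u$, it follows that $H(\bK_j|(\bK_{j'})_{j'\ne j},\bT,\bL,U=u)\ge m-o(n)$. By \eqref{eq:swap}, we may remove the condition $U=u$. Every $j$ lies outside some $u$, so the chain rule gives $H(\bK|\bT,\bL)\ge Nm-o(n)$.

Let $W$ be either $Z$ or $T$. In both cases $H(\bK|\bW,\bL)\ge Nm-o(n)$. Fano's inequality gives $H(\bK|B,\bW,\bL)\le(N-k)m+o(n)$. Therefore
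\begin{equation}\label{eq:c3}
km\le I(\bK;B|\bW,\bL)+o(n)\le\sum_iI(X_i;Y_i|W_i)+o(n).
\end{equation}
The last step is the secret-key bound of \cite{AC93}, whose proof we recall. Let $A=(\bK,\omega_A)$, and let $B'$ and $E'$ be the parts of $B$ and $(\bW,\bL)$ generated so far. Initially $I(A;B'|E')=0$. A public message is a function of $(A,E')$ or of $(B',E')$, so it cannot increase this quantity. At the $i$th channel use, $X_i$ is a function of $(A,E')$, and
\begin{align*}
I(A;B',Y_i|E',W_i)&\le I(A,W_i;B'|E')+H(Y_i|W_i)-H(Y_i|X_i,W_i)\\
&=I(A;B'|E')+I(X_i;Y_i|W_i).
\end{align*}
Summing these increments proves \eqref{eq:c3}.

Each of $h,h_0,h_1$ is concave in $p_X$, and so are the four quantities in \eqref{eq:eval}. Divide \eqref{eq:c1}--\eqref{eq:c3} by $n$ and apply concavity at the distribution $\frac1n\sum_ip_{X_i}$. This gives $m/n\le C+o(1)$.
\end{proof}

\section{Summary}\label{sec:summary}

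For wiretapped erasure channels satisfying (A1) and (A2), the $k$-of-$N$ OT capacity is given by \eqref{eq:C}, whether the users are honest-but-curious or malicious. In particular, the loss of a factor $\epsilon_1$ in \cite{MDPD} can be removed. The protocol binds Bob to a short list of good sets, tests the one he uses, and samples the remaining key positions from its complement.

\section{Discussion and open problems}\label{sec:open}

\begin{itemize}
\item Mishra et al.\ proposed to remove the rate loss through a form of interactive hashing with disjoint outputs. Steps 2--6 play that role. Unlike interactive hashing, they consume channel uses, but the fraction $O(\delta)$ does not affect the capacity.
\item Assumption (A1) is what hides the placements from Alice. It excludes $2$-privacy when Eve's channel depends on Bob's erasures. Assumption (A2) excludes negatively correlated erasures. Theorem~\ref{thm:main} makes no claim about either case.
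\item The families in (B1) and (B2) are obtained by random choice, and we make no claim of computational efficiency. An explicit version with small constants would be useful.
\end{itemize}

\appendices

\section{Supporting lemmas}\label{app:tools}

We use Hoeffding's inequality \cite{Hoeffding} in the following form. Consider the average of $a$ independent variables, each with values in $[0,\Delta]$. It deviates from its mean by at least $\eta$, in a given direction, with probability at most $\exp(-2a\eta^2/\Delta^2)$. The same bound holds for sampling without replacement. The three lemmas below are standard in form, and we include their proofs.

\begin{lemma}\label{lem:cont}
Let $A$ and $A'$ take values in a set of size $a$. If $(A,B)\approx_\xi(A',B')$ with $\xi\le1/2$, then $|H(A|B)-H(A'|B')|\le\xi\log a+H_b(\xi)$.
\end{lemma}

\begin{proof}
We may assume that the distance is exactly $\xi$. The two laws can then be written as $(1-\xi)\mu+\xi\mu_1$ and $(1-\xi)\mu+\xi\mu_2$. Let $x$ be $1-\xi$ times the conditional entropy under $\mu$. Conditioning on the component of the mixture shows that both entropies lie in $[x,\ x+\xi\log a+H_b(\xi)]$.
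\end{proof}

A family of functions into $\{0,1\}^m$ is \emph{universal$_2$} if a uniformly chosen member maps any two distinct inputs to the same value with probability at most $2^{-m}$. The next lemma is a version of the distributed leftover hash lemma \cite{Wull}.

\begin{lemma}\label{lem:hash}
Fix $\eta>0$ and a finite collection of distributions on $\mathcal X$. Let $X_1,\dots,X_n$ be independent, with laws from this collection. For $j$ in a set $\mathcal J$ of size at most $N+1$, let $L_j\subseteq[n]$, and let $F_j$ be an independent universal$_2$ hash function with $m_j$ output bits. For $A\subseteq\mathcal J$, write $L_A=\bigcup_{j\in A}L_j$ and $m_A=\sum_{j\in A}m_j$. Suppose that
\[
\sum_{i\in L_A}H(X_i)\ge m_A+\eta n\qquad\text{for every nonempty }A\subseteq\mathcal J.
\]
Then replacing the outputs in $(F_j,F_j(\bX|_{L_j}))_{j\in\mathcal J}$ by independent uniform strings changes the law by at most $2^{-\Omega(n)}$.
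\end{lemma}

\begin{proof}
The variables $-\log p_{X_i}(X_i)$ are uniformly bounded. By Hoeffding's inequality, with probability $1-2^{-\Omega(n)}$ we have $p(\bX|_{L_A})\le2^{-m_A-\eta n/2}$ for every nonempty $A$. Condition on this event, which at most doubles these probabilities.

Take two independent copies of the conditioned $\bX$. Let $A$ be the set of $j$ for which they agree on $L_j$. A given nonempty $A$ occurs with probability at most $2^{1-m_A-\eta n/2}$. Given $A$, all outputs collide with probability at most $2^{-(m_{\mathcal J}-m_A)}$. The collision probability of the outputs, averaged over the hash functions, is thus at most $2^{-m_{\mathcal J}}(1+2^{N+2-\eta n/2})$. By the Cauchy--Schwarz inequality, their average distance from uniform is at most $2^{N/2-\eta n/4}$.
\end{proof}

The last lemma is the usual random construction of a sampler; see \cite{Zuck}.

\begin{lemma}\label{lem:sampler}
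Let $\lambda,\nu\in(0,1)$, $c=\lambda\nu^2/8$ and $d=\lceil1/c\rceil$. Let $b\ge2/\lambda$, $b'=\lfloor\lambda b\rfloor$ and $|\mathcal V|\le2^{cb}$. There are $b'$-subsets $(B_v)_{v\in\mathcal V}$ of $[b]$ with the following property. For every $\mathcal H\subseteq[b]$ with $|\mathcal H|\ge\nu b$, at most $d$ indices $v$ satisfy $|B_v\cap\mathcal H|<\nu b'/2$.
\end{lemma}

\begin{proof}
Draw the sets independently and uniformly. For fixed $\mathcal H$ and $v$, the inequality $|B_v\cap\mathcal H|<\nu b'/2$ has probability at most $\exp(-b'\nu^2/2)\le2^{-2cb}$. Hence the probability that some $\mathcal H$ has $d+1$ such indices is at most $2^b\,2^{cb(d+1)}\,2^{-2cb(d+1)}<1$.
\end{proof}

\section{Relation between the two models: Proof of Lemma~\ref{lem:link}}\label{app:link}

Write $\xi=\xi_n$ and assume $\xi\le1/10$. Condition (S1) bounds the error probability by $\xi$. Apply Lemma~\ref{lem:cont} to (S1), and to (S2) for an honest Alice with uniform strings. This gives
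\[
I(\bK,U;V_E)\le\xi(Nm+\log|\cU|)+H_b(\xi),\qquad I(U;V_A)\le\xi\log|\cU|+H_b(\xi).
\]

Now apply (S3) to an honest Bob with input $u$, and let $\bK$ be uniform. Bob's decoder recovers $\bK_u$ from $f(\Sigma,\bK_{\tilde U})$ with probability at least $1-2\xi$. When $\tilde U\ne u$, it must guess a string that is independent of this view, and it succeeds with probability at most $1/2$. Hence $P[\tilde U\ne u]\le4\xi$. Given $U=u$, we therefore have $(\bK,V_B)\approx_{5\xi}(\bK,f(\Sigma,\bK_u))$. The last view is independent of $\bK_{\overline u}$, so Lemma~\ref{lem:cont} gives
\[
I(\bK_{\overline U};V_B)=I(\bK_{\overline U};V_B|U)\le5\xi Nm+H_b(5\xi).
\]
Both claims follow. \qed

\section{Security of Protocol~\ref{prot}: Proof of Lemma~\ref{lem:ach}}\label{app:ach}

Call a quantity \emph{negligible} if it is at most $2^{-\Omega(n)}$.

\subsection{Correctness and security against Alice}

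Let Bob be honest, and let Alice use any strategy. By (A1), the erasure pattern $\bS$ is i.i.d.\ and independent of her view after Step 1. This holds even if she chooses her inputs adaptively using $\bT$.

In Steps 2--4, the erasure pattern of each block is used in exactly one placement. For $\cA$ and $\cA_{U'}$ this happens in Step 2, and for the other blocks in Step 4. Condition on Alice's view and on all of Bob's choices before a given placement. The pattern on the positions of that placement is then still i.i.d. This has two consequences.
\begin{itemize}
\item The placement fails with negligible probability. This follows from Hoeffding's inequality, by \eqref{eq:g} and $\lambda<1-\epsilon$.
\item The law of the placement is invariant under permutations of its positions. It is therefore a uniform bijection, whichever set is being placed.
\end{itemize}

Suppose that no placement fails. Since $\tau[G_{U'}]=\pi[G]$, Bob has received all positions in $\phi(\tau[J])$, in $L_0$, and in $L_j$ for $j\in U'$. Since $\pi_{U'}=\pi$, he has received all of $\cA'_{U'}$. For $u\ne U'$, he has received $\psi_u(B'_{e_u})$. Thus he never needs an erased symbol.

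Define the \emph{modified execution} by letting Bob use $\bX$ in place of $\bY$ in Steps 6 and 8. It coincides with the real execution except with negligible probability. If Alice is honest, then in the modified execution she accepts and Bob outputs $\bK_U$. This proves the first part of (S1).

For (S2), fix Bob's input $u$ and consider the modified execution. Bob uses $\bS$ only in the placements, so all his bijections can be generated as fresh uniform bijections. Consequently, $\pi$ is independent of $U'$ and of Alice's view after Step 3, jointly. So $\tau$ is uniform given these variables. Likewise, the strings $(e_{u'})_{u'\ne U'}$ are uniform given $U'$ and Alice's view after Step 5. The full tuple $(e_{u'})_{u'\in\cU}$ is therefore uniform among the tuples with sum $e$, whatever the value of $U'$.

It follows that $U'$ is still uniform given Alice's view and this tuple. Hence $\rho$ is a uniform permutation of $[N]$ given the same variables, for every $u$. The rest of Bob's last message is computed from these variables, $\bX$ and a fresh $F_0$. Thus the joint law of $\rho$ and Alice's final view does not depend on $u$.

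Let $\tilde V$ be this final view. Let $\tilde\bK$ be ``abort'' if Alice aborts, and otherwise put
\[
\tilde\bK_{\rho(j)}=\bC_j\oplus F_j(\bX|_{L_j}),\qquad j\in[N].
\]
The law of $(\tilde V,\tilde\bK)$ does not depend on $u$, and Bob's output in the modified execution is $\tilde\bK_u$. This proves (S2).

\subsection{Secrecy from Eve}

Let both users be honest, fix their inputs, and consider the modified execution. Let $\Theta$ consist of $\bS$ and all choices made in Steps 2--5. It is generated from $\bS$ and fresh randomness, without using the inputs. Given $\Theta$, the pairs $(X_i,Z_i)$ are independent, with laws $p_{XZ|S=S_i}$. Given $(\Theta,\bZ)$, the $X_i$ are therefore independent. Let $v_i$ be the entropy of $X_i$ under this conditioning. Given $\Theta$, the $v_i$ are independent and bounded, with means $h_{S_i}$.

Except with negligible probability, $\phi$ does not fail and the main block has at most $(1-\epsilon+\delta)n_0$ received positions. All of $\phi(\pi[G])$ is then received. By \eqref{eq:g}, all but $O(\delta)n_0$ of the other positions in the main block are erased. For a nonempty $A\subseteq[N]$, put $a_0=|A\cap U'|$ and $a_1=|A\setminus U'|$. By Hoeffding's inequality, except with negligible probability, the bounds
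\begin{equation}\label{eq:eve}
\sum_{i\in L_A}v_i\ge n_0\bigl(\gamma h_0+a_0\beta h_0+a_1\beta h_1-O(\delta)\bigr),\qquad
\sum_{i\in L_0}v_i\ge\tfrac12h_0|L_0|
\end{equation}
hold for all such $A$.

We claim that
\[
\chi(a_0,a_1):=\gamma h_0+a_0(\beta h_0-C)+a_1(\beta h_1-C)\ge0
\]
for $0\le a_0\le k$ and $0\le a_1\le N-k$. If $\beta h_0\ge C$, every term is nonnegative, because $h_1\ge h_0$. Otherwise $\beta h_0<C\le(1-\epsilon)h_0/k$, which forces $\beta=\epsilon/(N-k)$. In this case $\chi$ decreases in $a_0$ and is affine in $a_1$. Its minimum is therefore one of
\[
\chi(k,0)=(1-\epsilon)h_0-kC,\qquad \chi(k,N-k)=(1-\epsilon)h_0+\epsilon h_1-NC.
\]
Both are nonnegative by \eqref{eq:eval} and \eqref{eq:C}, which proves the claim.

We have $m\le(R+O(\delta))n_0$ and $R<C$. For small $\delta$, the first sum in \eqref{eq:eve} is thus at least $|A|m+\Omega(n)$. The second is at least $m_0+\Omega(n)$. Since $L_0$ is disjoint from $L_1,\dots,L_N$, Lemma~\ref{lem:hash} applies with $\mathcal J=\{0,\dots,N\}$. It still applies after conditioning on $\bX|_{\mathcal O}$, because $\mathcal O$ is disjoint from every $L_j$.

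We may therefore replace all $N+1$ keys by independent uniform strings, at negligible cost. The encryption of $\rho$ and the strings $\bC_j$ then become uniform and independent of the rest of Eve's view. That rest does not depend on the inputs. This completes the proof of (S1).

\subsection{Security against Bob}

Let Alice be honest, and let Bob use any strategy. Let $\Xi$ consist of Bob's randomness, $\bY$, $\bT$ and the messages of Steps 2--6. Alice's messages in Steps 3 and 5 are fresh randomness. Given $\Xi$, the $X_i$ are therefore independent, with the same laws as given $(\bY,\bT)$. By (A1), the conditional entropy of $X_i$ is its weight $w_i$.

Let $\theta<1$ be the largest value of $p_{X|T}(x|t)$ over all $x$ and all $t$ with $H(X|T=t)>0$. The set $\mathcal O$ and the symbols that Bob reports are determined by $\Xi$. Hence
\begin{equation}\label{eq:guess}
P[\text{Alice accepts}\mid\Xi]\le\theta^{\,\text{number of hard positions in }\mathcal O}.
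\end{equation}

Except with negligible probability,
\begin{equation}\label{eq:typ}
\sum_{i\in\cA}w_i\ge(\epsilon h-\delta)n_0,\qquad\text{and each }\cA_u\text{ has at least }\nu b\text{ hard positions}.
\end{equation}
This event is determined by $(\bY,\bT)$, and we assume it from now on. Define the lists
\[
\mathcal L_u=\{\pi'\in\mathcal G:\ \phi_u(B_{\pi'})\text{ has fewer than }\nu b_1/2\text{ hard positions}\}.
\]
They are fixed before Step 3, and $|\mathcal L_u|\le d$ by (B1). Fix an order on $\cU$. Let $U^*$ be the first $u$ for which $\pi_u=\tau\sigma_u$ lies in $\mathcal L_u$. If there is none, let $U^*$ be the first element of $\cU$.

\subsubsection{Sampling}

For a set of labels, let $\ow$ be the average weight of the positions to which $\phi$ maps it. Condition on the execution up to Step 2. Fix $u$ and $\pi'\in\mathcal L_u$, and put $\tau'=\pi'\sigma_u^{-1}$. Each coordinate of $\sigma_u^{-1}$ maps $G_u$ onto $G$, and $[M]\setminus G_u$ onto $\overline G$, by uniform bijections. The $q$ coordinates are independent.

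Hence $\ow(\tau'[J])$ is an average of $q$ independent variables in $[0,\log|\mathcal X|]$, and its mean is $\ow(\pi'[G])$. For $j\in\overline u$, the same holds for $\ow(\tau'[D_j])$, with mean $\ow(\pi'[\overline G])$. There are at most $d|\cU|$ pairs $(u,\pi')$. By Hoeffding's inequality, except with negligible probability, all of them satisfy
\begin{equation}\label{eq:sample}
\ow(\tau'[J])\ge\ow(\pi'[G])-\delta,\qquad \ow(\tau'[D_j])\ge\ow(\pi'[\overline G])-\delta\quad(j\in\overline u).
\end{equation}
This event is determined by the end of Step 3, and we assume it as well.

\subsubsection{Three cases}

Which of the following cases holds is determined by the end of Step 4.

\emph{Case 1: $\pi_u\notin\mathcal L_u$ for every $u$.} Each $\cA'_u$ then has at least $\nu b_1/2$ hard positions. By (B2), for each $u$ there are at most $d$ strings $e'$ for which $\psi_u(B'_{e'})$ has fewer than $\nu b_2/4$ hard positions. These strings are fixed before Step 5. The probability that $e$ is a sum of such strings, one for each $u$, is at most $d^{|\cU|}2^{-q}$. Outside this negligible event, either Bob's tuple has the wrong sum, or $\mathcal O$ has at least $\nu b_2/4=\Omega(n)$ hard positions. By \eqref{eq:guess}, Alice accepts with negligible probability given $\Xi$.

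\emph{Case 2: $\pi_{U^*}\in\mathcal L_{U^*}$ and $\ow(\tau[J])\ge\delta$.} Then $\phi(\tau[J])$ has at least $\delta q|J|\ell/\log|\mathcal X|=\Omega(n)$ hard positions. Again Alice accepts with negligible probability given $\Xi$.

\emph{Case 3: $\pi_{U^*}\in\mathcal L_{U^*}$ and $\ow(\tau[J])<\delta$.} Apply \eqref{eq:sample} with $u=U^*$ and $\pi'=\pi_{U^*}$, so that $\tau'=\tau$. The first inequality gives $\ow(\pi'[G])<2\delta$. By \eqref{eq:typ} and \eqref{eq:g},
\[
\ow(\pi'[\overline G])\ge\frac{\epsilon h-3\delta}{1-g/M}\ge h-O(\delta).
\]
The second inequality in \eqref{eq:sample} now gives, for each $j\in[N]\setminus U^*$,
\begin{equation}\label{eq:key}
\sum_{i\in\phi(\tau[D_j])}w_i\ge(\beta h-O(\delta))n_0\ge m+\Omega(n).
\end{equation}
The last step holds for small $\delta$, because $R<C\le\beta h$.

\subsubsection{The simulator}

The simulator runs Steps 1--6 with Bob's strategy, playing both Alice and the channel. It performs Alice's checks, decrypts $\rho$ whether or not they pass, and computes the $N$ keys. None of this uses $\bK$. It sets $\tilde U=\rho(U^*)$ and obtains $\bK_{\tilde U}$. If a check fails, it announces an abort. Otherwise it sends all $F_j$, the true $\bC_j$ for $j\in U^*$, and independent uniform strings in place of the other $\bC_j$. Let $\Sigma$ be all the randomness of this procedure, and let $f$ return the resulting view of Bob.

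We compare the real and simulated views for a fixed value of $\Xi$, outside the negligible events excluded above. In Cases 1 and 2, the views can differ only if Alice accepts, which has negligible probability.

In Case 3, condition also on all $X_i$ outside $\bigcup_{j\in[N]\setminus U^*}\phi(\tau[D_j])$. This fixes Alice's decision, $\rho$, and $\bX|_{L_j}$ for $j\in U^*$. The remaining symbols stay independent, with entropies $w_i$. The sets $\phi(\tau[D_j])\subseteq L_j$ are disjoint, so \eqref{eq:key} verifies the hypothesis of Lemma~\ref{lem:hash} for $\mathcal J=[N]\setminus U^*$. The corresponding keys are thus jointly uniform given the hash functions, up to negligible distance. The same is then true of the corresponding $\bC_j$, for every value of $\bK$. This proves (S3) and completes the proof. \qed

\end{document}
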